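\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Ent}{\mathsf H}
\newcommand{\pg}{p_{\mathrm g}}
\newcommand{\pb}{p_{\mathrm b}}
\newcommand{\qg}{\bar p_{\mathrm g}}
\newcommand{\qb}{\bar p_{\mathrm b}}
\newcommand{\Rop}{\mathcal R_{\mathrm{op}}}
\newcommand{\Rsl}{\mathcal R_{\mathrm{sl}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\tP}{\widetilde{\mathbb P}}
\title{Capacity Regions and Error Exponents of Mixed\\ Multiple-Access Channels with Causal Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
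\maketitle

\begin{abstract}
\noindent
We study mixed multiple-access channels whose receiver uses its past outputs to select the next port to read. Meng found the capacity region for two binary senders and two interchanged erasure ports. We allow any number of senders and any kernel with finitely many symbols, states, and ports. If the port changes $o(n)$ times in $n$ uses, the $\varepsilon$-capacity region has a single-letter form for every $0\le\varepsilon<1$. The same formula holds under unrestricted switching if the kernel is translation-symmetric or has a dominant port in each state; both classes contain Meng's channel. Some such hypothesis is necessary: with a known state, fast switching can multiply the sum capacity of $m$ senders by a factor approaching $m$, and by no more. For ports that retain the modulo-two sum with arbitrary probabilities in $(0,1)$, ignorance of the state costs nothing in error exponent on an interval of rates below capacity. When these ports have two qualities, we determine the reliability function from a critical rate up to capacity. It can leave the curve of an informed receiver along a straight segment. For Meng's channel we find the optimal error probability to within a constant factor at every rate strictly between the critical rate and capacity, and the largest payload at fixed error to within $O(1)$ bits.
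\end{abstract}

\section{Introduction}

The law of a mixed channel is drawn once and governs the whole block. A receiver with several ports can respond to that draw by finding out which port suits it. Meng~\cite{Meng} solved one such problem. Two ports retain the modulo-two sum of two binary inputs with probabilities $\pg>\pb$, and a hidden state decides which port is which. The region is $R_1+R_2\le\pg$ at every error threshold below one. The converse rests on the fact that the good port can simulate every policy. Here we ask what the region is when no such port exists, and how much reliability is spent on learning the state.

Without port selection, Han and Yagi~\cite{HanYagi} give single-letter inner and outer bounds for mixed multiple-access channels. Their bounds meet for additive and other well-ordered mixtures, and our inner region reduces to theirs when there is one port. Our subject is the effect of the selection. Costly acquisition of a memoryless state is treated by Asnani, Permuter, and Weissman~\cite{Asnani}, and a binary interference channel with selectable ports by Meng~\cite{MengIC}. Yavas~\cite{Yavas} combines bandit channel selection with variable-length coding and feedback, neither of which is available here.

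Our first result is a single-letter $\varepsilon$-capacity region for every finite kernel, provided that the receiver switches ports $o(n)$ times. The proviso can be dropped for translation-symmetric kernels and for kernels with a dominant port in each state. Either case contains the main theorem of~\cite{Meng}. The proviso cannot be dropped in general. A receiver that switches quickly can correlate its port with the current inputs, and we find the largest factor by which this raises the sum capacity of a known channel. The converse combines the wringing method of Dueck and Ahlswede~\cite{Dueck,Ahlswede} with the change of measure of Gu and Effros~\cite{GuEffros} and Tyagi and Watanabe~\cite{TyagiWatanabe}.

We then sharpen the capacity theorem for erasure ports. The analogue of Gallager's function~\cite{Gallager} is the value of a game between a law on the states and a port. It is attained by a tempered posterior rule, whose analysis adapts the exponential-weights approach~\cite{CesaLugosi} to Blackwell's approachability~\cite{Blackwell}. A two-phase converse shows that the resulting exponent is exact near capacity, and above a critical rate when there are two port qualities. For the channel of~\cite{Meng}, the erasure flags form Feldman's two-armed bandit~\cite{Feldman}. We use a theorem of Chen, Lin, and Zhang~\cite{CLZ} on that bandit to prove a converse for all codes and policies, and deduce the exact order of the optimal error probability.

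\section{Channel Model and Observation Policies}

\subsection{Kernel and causal selection}

Sender $i\in\{1,\dots,m\}$ maps a message $J_i$, uniform on $M_i$ values, to a codeword over a finite alphabet $\mathcal U_i$. The messages are independent and there is no feedback. Write $J=(J_i)_i$, and let $U_t\in\mathcal U=\prod_i\mathcal U_i$ be the input tuple at time $t$. A state $H$, independent of $J$ and revealed to no terminal, has a positive law $w$ on a finite set $\mathcal H$. The receiver selects a port $S_t=\pi_t(Y^{t-1},V)$ from a finite set $\mathcal S$, where $V$ is an independent seed. It then obtains $Y_t$, in a finite alphabet $\mathcal Y$, with conditional law $K(\cdot\mid U_t,H,S_t)$. In converses we fix the seed at its best value.

Our running example is the \emph{erasure-sum channel}, with binary inputs and
\begin{equation}
 K(y\mid u,h,s)=p_{hs}\ind\{y=u_1\oplus\dots\oplus u_m\}+(1-p_{hs})\ind\{y=\bot\},\qquad 0<p_{hs}<1.
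 \label{eq:erasure}
\end{equation}
The \emph{swapped-port channel} of~\cite{Meng} has $m=2$, $\mathcal H=\mathcal S=\{0,1\}$, and uniform $w$, with $p_{hs}=\pg$ for $s=h$ and $p_{hs}=\pb<\pg$ otherwise.

Logarithms are binary and $\Ent$ denotes entropy. For a nonempty set $T$ of senders, put $R(T)=\sum_{i\in T}R_i$, and write $U_T$ and $J_T$ for the corresponding subtuples.

\begin{definition}[Operational regions]
For $0\le\varepsilon<1$, let $\Rop(\varepsilon)$ be the closure of the set of tuples $R\ge0$ admitting codes and policies with $\liminf n^{-1}\log M_i\ge R_i$ and $\limsup P_e\le\varepsilon$. Here $P_e$ is the joint error probability, averaged over the messages and the state. The \emph{slow-switching region} $\Rsl(\varepsilon)$ is defined likewise, with the requirement $\E\sum_t\ind\{S_{t+1}\ne S_t\}=o(n)$.
\end{definition}

\subsection{Single-letter regions}

An \emph{input law} has the form $P(q)\prod_iP(u_i\mid q)$, with $Q$ finite. A \emph{port law} for state $h$ is a kernel $\alpha_h(s\mid q,u)$; it is \emph{blind} if it does not depend on $u$. Under the joint law $P(q,u)\alpha_h(s\mid q,u)K(y\mid u,h,s)$, put
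\[
 I_h(T)=I(U_T;Y\mid U_{T^c},S,Q).
\]
For $A\subseteq\mathcal H$, let $\cC^+(A)$ consist of the tuples $R\ge0$ for which one input law and some port laws $(\alpha_h)_{h\in A}$ give $R(T)\le I_h(T)$ for all $h\in A$ and all $T$. Let $\cC(A)$ be the subset obtained with blind port laws. Finally, put
\[
 \cC_\varepsilon=\bigcup_{w(A)\ge1-\varepsilon}\cC(A),\qquad
 \cC^+_\varepsilon=\bigcup_{w(A)\ge1-\varepsilon}\cC^+(A).
\]
In both cases the vector $(I_h(T))_{h,T}$ is an average over $q$ of a continuous function on a compact set. The possible vectors therefore form a compact set, and the regions are closed. By Carath\'eodory's theorem, $2^m|A|$ values of $Q$ suffice.

\section{Capacity and the Value of Fast Switching}

\begin{theorem}[Capacity for an arbitrary finite kernel]
\label{thm:capacity}
For every $0\le\varepsilon<1$,
\[
 \cC_\varepsilon=\Rsl(\varepsilon)\subseteq\Rop(\varepsilon)\subseteq\cC^+_\varepsilon .
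\]
If $R$ lies in none of the sets $\cC^+(\{h\})$, then every sequence of codes and policies with rates at least $R$ has exponentially small probability of correct decoding.
\end{theorem}

\begin{proof}
Take a sequence that achieves $R$. In the slow case, let $\nu_n=o(n)$ be the expected number of switches, and freeze the port rather than exceed $\sqrt{n\nu_n}$ switches. By Markov's inequality this adds $o(1)$ to the error. Now fix the seed, and let $c_h(j)$ be the probability of correct decoding given $H=h$ and $J=j$.

Choose $\delta>0$ such that $w(A)<1-\varepsilon$ implies $w(A)\le1-\varepsilon-3\delta$. Put $A(j)=\{h:c_h(j)\ge\delta\}$. For large $n$,
\[
 1-\varepsilon-\delta\le1-P_e\le\E w(A(J))+\delta
 \le\Prb\{w(A(J))\ge1-\varepsilon\}+1-\varepsilon-2\delta .
\]
Along a subsequence, one set $A$ with $w(A)\ge1-\varepsilon$ therefore equals $A(j)$ for at least a fraction $\delta2^{-|\mathcal H|}$ of the tuples $j$. Proposition~\ref{prop:single} below gives $R\in\cC^+(A)$, and $R\in\cC(A)$ in the slow case.

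Suppose next that the success probability $P_c$ is $2^{-o(n)}$ along a subsequence. Some state has $\E c_h(J)\ge P_c$, so $c_h(j)\ge P_c/2$ for at least a fraction $P_c/2$ of the tuples. The same proposition gives $R\in\cC^+(\{h\})$ for some $h$, which proves the last assertion.

For achievability, let $R\in\cC(A)$ with $w(A)\ge1-\varepsilon$. Draw ports $(S_h)_{h\in A}$ from the blind laws, independently given $Q$, and append them to $Q$. This changes no $I_h(T)$, and the port in state $h$ becomes a function $s_h(Q)$. Begin the block with $\lceil\sqrt n\rceil$ consecutive pilots for each pair $(u,s)$. If $H\in A$, the receiver finds a state $h\in A$ with the same kernel as $H$, with probability tending to one.

Divide the rest of the block into consecutive segments in the proportions $P(q)$. On segment $q$, code symbols are drawn independently from $P(u_i\mid q)$ and the receiver reads port $s_h(q)$. A sender with $R_i=0$ has one codeword. The ensemble does not depend on $h$. By the random-coding theorem for the multiple-access channel with coded time sharing~\cite[Ch.~4]{ElGamalKim}, its error at rates $(1-\zeta)R$ vanishes for every $h\in A$ and $0<\zeta<1$. Hence some code has error at most $1-w(A)+o(1)$, with a bounded number of switches.
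\end{proof}

\subsection{A converse for a common set of messages}

\begin{proposition}[Single-letter converse]
\label{prop:single}
Consider codes and deterministic policies with asymptotic rates at least $R$, along a subsequence of blocklengths. Let $1\le d=o(n)$. Suppose that a set $\mathcal G$ contains at least a fraction $2^{-d}$ of the message tuples, and that $c_h(j)\ge2^{-d}$ for all $j\in\mathcal G$ and $h\in A$. Then $R\in\cC^+(A)$. If the number of switches is $o(n)$ uniformly over all records, then $R\in\cC(A)$.
\end{proposition}

\begin{proof}
We work on a new probability space. Let $J$ be uniform on $\mathcal G$. Given $J$, draw for each $h\in A$ a record $(S_h^n,Y_h^n)$ from its law in state $h$ conditioned on correct decoding. Each $Y_h^n$ then determines $J$. In the slow case put $Z_0=(S_h^n)_{h\in A}$, which has $2^{o(n)}$ possible values. Otherwise let $Z_0$ be constant. Put $d_0=d+\Ent(Z_0)=o(n)$.

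We first restore the independence of the inputs. For a tuple $X$ indexed by the senders, let $\Gamma(X\mid Z)=\sum_i\Ent(X_i\mid Z)-\Ent(X\mid Z)\ge0$. The size of $\mathcal G$ gives $\Gamma(J\mid Z_0)\le d_0$. Since $U_{it}$ is a function of $J_i$, we have $\Ent(J_i\mid Z)\ge\Ent(U_{it}\mid Z)+\Ent(J_i\mid Z,U_t)$, and hence
\[
 \Gamma(J\mid Z)\ge\Gamma(U_t\mid Z)+\Gamma(J\mid Z,U_t).
\]
Start from $Z=Z_0$, and append $U_t$ to $Z$ whenever $\Gamma(U_t\mid Z)>\sqrt{d_0/n}$. This stops after at most $\sqrt{nd_0}$ steps, with
\begin{equation}
 \Ent(Z)=o(n),\qquad \max_t\Gamma(U_t\mid Z)=o(1).
 \label{eq:wring}
\end{equation}
The variable $Z$ is the same for all states.

Fix $h\in A$ and omit it from the record. Conditioning on correct decoding creates a divergence of at most $d$ from the true law of $Y^n$ given $J$. Conditioning on $Z$ adds $I(Y^n;Z\mid J)\le\Ent(Z)$. By the chain rule,
\[
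 \sum_t\E D\bigl(P_{Y_t\mid J,Z,Y^{t-1}}\,\big\|\,K(\cdot\mid U_t,h,S_t)\bigr)\le d+\Ent(Z)=o(n).
\]
The $t$th term is the sum of the nonnegative quantities
\[
 a_t=\Ent(Y_t\mid U_t,S_t,Z)-\Ent(Y_t\mid J,Z,Y^{t-1}),\qquad
 b_t=\E D\bigl(P_{Y_t\mid U_t,S_t,Z}\,\big\|\,K(\cdot\mid U_t,h,S_t)\bigr).
\]
Because $Y^n$ determines $J$ and $Y^{t-1}$ determines $S_t$,
\begin{align}
 \sum_{i\in T}\log M_i-d-\Ent(Z)&\le\Ent(J_T\mid J_{T^c},Z)=I(J_T;Y^n\mid J_{T^c},Z)\notag\\
 &\le\sum_t\bigl[\Ent(Y_t\mid U_{T^c,t},S_t,Z)-\Ent(Y_t\mid J,Z,Y^{t-1})\bigr]\notag\\
 &=\sum_t\bigl[I(U_{T,t};Y_t\mid U_{T^c,t},S_t,Z)+a_t\bigr].
 \label{eq:rate}
\end{align}

Let $\tau$ be an independent uniform time and put $Q=(\tau,Z)$. Let $\mu_q$ be the law of $(U_\tau,S_\tau,Y_\tau)$ given $Q=q$, and define
\[
 \mu_q'(u,s,y)=\Bigl[\prod_i\mu_q(u_i)\Bigr]\mu_q(s\mid u)K(y\mid u,h,s),
\]
where $\mu_q(s\mid u)=\mu_q(s)$ if $\mu_q(u)=0$. By~\eqref{eq:wring},
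\[
 \E D(\mu_Q\|\mu_Q')=\frac1n\sum_t\bigl[\Gamma(U_t\mid Z)+b_t\bigr]=o(1).
\]
Conditional mutual information is bounded and uniformly continuous on the laws over $\mathcal U\times\mathcal S\times\mathcal Y$. By Pinsker's inequality, replacing $\mu_q$ by $\mu_q'$ changes the right side of~\eqref{eq:rate} by $o(n)$. Thus $R(T)\le I_h(T)+o(1)$ for an input law that does not depend on $h$. In the slow case $Q$ determines the port, so the port laws are blind. Compactness completes the proof.
\end{proof}

\subsection{Unrestricted switching}

Call a port \emph{dominant} in state $h$ if it maximizes $I(U;Y)$ among the ports for every law of $U$ on $\mathcal U$, product or not. Call the kernel \emph{translation-symmetric} if each $\mathcal U_i$ is an abelian group and, for all $h$, $s$, and $a\in\mathcal U$, some permutation $\sigma$ of $\mathcal Y$ satisfies $K(\sigma y\mid u+a,h,s)=K(y\mid u,h,s)$ for all $u,y$. The second class allows ports that reveal different linear combinations of the inputs through different additive or erasure noise. No port need be dominant in it.

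\begin{theorem}[Capacity under unrestricted switching]
\label{thm:free}
Suppose that every state has a dominant port, or that the kernel is translation-symmetric. Then $\cC^+(A)=\cC(A)$ for all $A$, and $\Rop(\varepsilon)=\cC_\varepsilon$ for all $0\le\varepsilon<1$. In the symmetric case,
\[
 \Rop(\varepsilon)=\bigl\{R:\Prb(R\in\cC_H)\ge1-\varepsilon\bigr\},\qquad
 \cC_h=\bigcup_\alpha\Bigl\{R\ge0:R(T)\le\sum_s\alpha(s)\iota_{hs}(T)\ \text{for all }T\Bigr\},
\]
where $\alpha$ ranges over laws on $\mathcal S$ and $\iota_{hs}(T)$ is the value of $I(U_T;Y\mid U_{T^c})$ for uniform inputs, state $h$, and port $s$.
\end{theorem}

\begin{proof}
Let $Y^*$ be the output of a dominant port, generated from $U$ alone. Applying dominance conditionally on $(U_{T^c},S,Q)$ gives
\[
 I_h(T)\le I(U_T;Y^*\mid U_{T^c},S,Q)\le I(U_T;Y^*\mid U_{T^c},Q).
\]
The last value is attained by a constant port.

In the symmetric case, fix $h$ and $s$. The quantity $\Ent(Y\mid U_{T^c})-\Ent(Y\mid U)$ is concave in the law of $U$ and invariant under translation, so the uniform law maximizes it. Hence $I_h(T)\le\sum_s\Prb(S=s)\iota_{hs}(T)$. Uniform inputs and blind port laws attain these bounds for all states at once. Theorem~\ref{thm:capacity} now gives both claims.
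\end{proof}

The kernel~\eqref{eq:erasure} meets both hypotheses, with $\iota_{hs}(T)=p_{hs}$. For the swapped-port channel, each $\cC_h$ is the triangle $R_1+R_2\le\pg$. Theorems~\ref{thm:capacity} and~\ref{thm:free} thus recover the region and strong converse of~\cite{Meng}.

\subsection{The largest gain for a known state}

\begin{theorem}[Gain from fast switching]
Let $|\mathcal H|=1$, and let $C_{\mathrm{op}}$ and $C_{\mathrm{sl}}$ be the largest sum rates in $\Rop(0)$ and $\Rsl(0)$. Then $C_{\mathrm{op}}\le mC_{\mathrm{sl}}$. For all integers $m,\ell\ge2$, some deterministic kernel has
\[
 C_{\mathrm{op}}\ge m\log\ell,\qquad C_{\mathrm{sl}}\le\log\ell+m+1 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:capacity}, each $R_i$ is at most the largest capacity available to sender $i$ when the port and the other inputs are held fixed. That rate needs no switching, so it is at most $C_{\mathrm{sl}}$.

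For the example, let $U_i=(U_i',U_i'')\in\mathbb Z_\ell^2$ and $\mathcal S=\mathbb Z_\ell$, and put
\[
 Y=\begin{cases}\bigl(\sum_iU_i',\,U_1'',\dots,U_m''\bigr),&\sum_iU_i''=S,\\ \bot,&\text{otherwise}.\end{cases}
\]
Sender $i$ has message symbols $x_{i1},\dots,x_{i,n-1}$, sets $x_{i0}=x_{in}=0$, and sends $(x_{it},x_{i,t-1})$ at time $t$. The receiver takes $S_1=0$ and lets $S_{t+1}$ be the first coordinate of $Y_t$. No erasure occurs, and every message symbol is read. Hence $C_{\mathrm{op}}\ge m\log\ell$.

Now take independent inputs and a fixed port. Let $\mathcal E$ be the event $Y\ne\bot$, with probability $\beta>0$. Given $\mathcal E$, the law of $(U_i'')_i$ has divergence $\log(1/\beta)$ from a product law. The mutual information between one coordinate and the others is therefore at most $\log(1/\beta)$. The others determine that coordinate, so $\Ent(U_i''\mid\mathcal E)\le\log(1/\beta)$. Consequently,
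\[
 \Ent(Y)\le1+\log\ell+m\beta\log(1/\beta)\le\log\ell+m+1,
\]
which also holds when $\beta=0$. Theorem~\ref{thm:capacity} gives the bound on $C_{\mathrm{sl}}$.
\end{proof}

The staggered repetition resembles block-Markov feedback coding~\cite{CoverLeung}, although nothing is fed back. Learning the state and then following a schedule is therefore not optimal for every kernel.

\section{Reliability and the Cost of Learning the State}

From now on the kernel is~\eqref{eq:erasure}. Let $P_e^*(n,k)$ be the least error probability over all codes and causal policies when the senders carry $k$ bits in total. Our bounds hold for every division of these bits among the senders. The letter $R$ now denotes the sum rate. Let $\underline E(R)$ and $\overline E(R)$ be the lower and upper limits of $-n^{-1}\log P_e^*(n,\lceil nR\rceil)$, and write $E(R)$ when they agree.

Put $F_t=\ind\{Y_t\ne\bot\}$, $N_t=\sum_{i\le t}F_i$, and $b_{hs}(f)=p_{hs}^f(1-p_{hs})^{1-f}$. A \emph{flag policy} selects each port as a function of the earlier flags $F_i$. Under such a policy the retained positions are independent of the code. With random linear encoders, each nonzero message difference goes undetected with probability $2^{-N_n}$, given those positions. As in~\cite{Meng}, it follows that
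\begin{equation}
 P_e^*(n,k)\le\E\min\{1,2^{k-N_n}\}\le2^{\rho k}\,\E2^{-\rho N_n},\qquad0\le\rho\le1.
 \label{eq:rc}
\end{equation}

\subsection{A tempered posterior rule}

For a law $\lambda$ on $\mathcal H$ and $\rho\ge0$, define
\[
 \psi_s(\lambda,\rho)=\sum_{f=0}^12^{-\rho f}\prod_hb_{hs}(f)^{\lambda_h},\qquad
 E_0(\rho)=-\log\max_\lambda\min_s\psi_s(\lambda,\rho).
\]
With $D(r\|p)$ denoting binary divergence, the log-sum inequality gives
\begin{equation}
 -\log\psi_s(\lambda,\rho)=\min_{0\le r\le1}\Bigl[\rho r+\sum_h\lambda_hD(r\|p_{hs})\Bigr].
 \label{eq:var}
\end{equation}
The minimizer is the share of the term $f=1$ in $\psi_s$.

\begin{proposition}[Optimal exponential moment]
\label{prop:moment}
For every $\rho\ge0$, the minimum of $\E2^{-\rho N_n}$ over flag policies is $2^{-nE_0(\rho)+O(\sqrt n)}$.
\end{proposition}

\begin{proof}
Along a flag history put $W_t(h)=\prod_{i\le t}2^{-\rho f_i}b_{hs_i}(f_i)$, so that $\E2^{-\rho N_n}=\sum_{f^n}\sum_hw(h)W_n(h)$. For any $\lambda$, the inner sum is at least $(\min_hw(h))\prod_hW_n(h)^{\lambda_h}$. Summing over $f_n,\dots,f_1$ in turn gives the lower bound $(\min_hw(h))(\min_s\psi_s(\lambda,\rho))^n$.

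For the upper bound, let $\eta=n^{-1/2}$ and define
\[
 \Omega_t=\Bigl(\sum_hW_t(h)^\eta\Bigr)^{1/\eta},\qquad\lambda_t(h)=\bigl(W_t(h)/\Omega_t\bigr)^\eta .
\]
At time $t+1$, read a port $s$ that minimizes $\psi_s(\lambda_t,\rho)$. Let $c=\max_{h,s,f}|\ln b_{hs}(f)|$. If the next flag is $f$, Hoeffding's lemma gives
\[
 \frac{\Omega_{t+1}}{\Omega_t}=2^{-\rho f}\Bigl(\sum_h\lambda_t(h)b_{hs}(f)^\eta\Bigr)^{1/\eta}
 \le e^{\eta c^2/8}\,2^{-\rho f}\prod_hb_{hs}(f)^{\lambda_t(h)} .
\]
The sum of the right side over $f$ is at most $e^{\eta c^2/8}2^{-E_0(\rho)}$. Hence
\[
 \E2^{-\rho N_n}\le\sum_{f^n}\Omega_n\le|\mathcal H|^{\sqrt n}e^{c^2\sqrt n/8}\,2^{-nE_0(\rho)}.\qedhere
\]
\end{proof}

\subsection{A two-phase converse}

The next bound applies to every policy, including those that inspect the code and the received values. It modifies the change-of-measure proof of the sphere-packing bound~\cite{CsiszarKorner} by postponing the choice of the state.

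\begin{proposition}[Two-phase bound]
\label{prop:two}
Fix $R,\delta>0$, $p\in(0,1)$, numbers $r_s\in[0,1]$, and a law $\lambda$ such that $\max_sp_{hs}\le p$ whenever $\lambda_h>0$. For each $n$, take a code with $k=\lceil nR\rceil$ bits, a deterministic policy, a time $\tau\le n$, and a function $r'\in[0,p]$ of $N_\tau$. Let $\tP$ be the law of the first $\tau$ uses when port $s$ has retention probability $r_s$. If $\tP\{N_\tau+(n-\tau)r'\le n(R-\delta)\}\to1$, then
\begin{equation}
 -\log P_e\le\widetilde\E\Bigl[\sum_{t\le\tau}\sum_h\lambda_hD(r_{S_t}\|p_{hS_t})+(n-\tau)D(r'\|p)\Bigr]+o(n).
 \label{eq:two}
\end{equation}
\end{proposition}

\begin{proof}
The law $\tP$ does not involve the state. Choose $h$ with $\lambda_h>0$ for which $\widetilde\E\sum_{t\le\tau}D(r_{S_t}\|p_{hS_t})$ is at most its $\lambda$-average. Extend $\tP$ beyond time $\tau$ by using the retention probability $\min\{r',p_{hS_t}\}$. Let $\Prb_h$ be the true law of $(J,Y^n)$ in state $h$. Since $D(\min\{r',p'\}\|p')\le D(r'\|p)$ for $r',p'\le p$, the expectation in~\eqref{eq:two} bounds $D(\tP\|\Prb_h)$.

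By the hypothesis and Hoeffding's inequality, $\tP\{N_n\le k-n\delta/2\}\to1$. Let $\mu$ be the law of the record under the same retention rule when every retained value is a fresh fair bit. Then $\tP(y^n\mid j)\le2^{N_n}\mu(y^n)$. Each record is decoded to at most one tuple, so
\[
 \tP\{\text{correct decoding},\ N_n\le k-n\delta/2\}\le2^{-n\delta/2}.
\]
Thus $\tP(\text{error})\to1$. Data processing gives
\[
 \tP(\text{error})\log\frac1{\Prb_h(\text{error})}\le D(\tP\|\Prb_h)+1=O(n),
\]
and $P_e\ge w(h)\Prb_h(\text{error})$ finishes the proof.
\end{proof}

\subsection{Arbitrary retention probabilities}

By Theorem~\ref{thm:free}, the vanishing-error sum capacity is $p_*=\min_h\max_sp_{hs}$. For $0<R<p_*$, put
\[
 E_*(\rho)=-\log(1-p_*+p_*2^{-\rho}),\qquad\rho_R=\log\frac{p_*(1-R)}{(1-p_*)R}.
\]
A point mass on a worst state shows that $E_0\le E_*$. Direct calculation gives
\begin{equation}
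 D(r\|p_*)=E_*(\rho_R)-\rho_Rr+D(r\|R).
 \label{eq:tilt}
\end{equation}
When $\rho_R\le1$, a receiver that is told $H$ has the erasure-channel exponent $D(R\|p_*)$~\cite{Elias,Gallager}.

\begin{theorem}[When learning is free]
\label{thm:general}
For the kernel~\eqref{eq:erasure} and $0<R<p_*$,
\begin{equation}
 \max_{0\le\rho\le1}\,[E_0(\rho)-\rho R]\le\underline E(R)\le\overline E(R)\le D(R\|p_*).
 \label{eq:sandwich}
\end{equation}
If $\rho_R\le1$ and $E_0(\rho_R)=E_*(\rho_R)$, then $E(R)=D(R\|p_*)$. For every matrix $(p_{hs})$, these conditions hold on a nonempty interval $[R_0,p_*)$. Conversely, if $\max_sp_{hs}=p_*$ for all $h$ and $E_0(\rho_R)<E_*(\rho_R)$, then $\overline E(R)<D(R\|p_*)$.
\end{theorem}

\begin{proof}
The lower bound follows from~\eqref{eq:rc} and Proposition~\ref{prop:moment}. For the upper bound, apply Proposition~\ref{prop:two} with $\tau=0$, $p=p_*$, $r'=R-\delta$, and $\lambda$ concentrated on a worst state, and let $\delta\to0$. Under the stated conditions the bounds meet, by~\eqref{eq:tilt}.

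To find the interval, choose $r_0\in(0,p_*)$ such that $D(r\|p_{hs})\ge D(r\|p_*)$ for all $h$, $s$, and $r\in[r_0,p_*]$. Entries $p_{hs}\ge p_*$ satisfy this automatically, and the others do so near $p_*$ by continuity. Given $\lambda$, take $h$ with $\lambda_h\ge1/|\mathcal H|$ and $s$ with $p_{hs}\ge p_*$. The bracket in~\eqref{eq:var} is then at least
\[
 \rho p_*\quad(r>p_*),\qquad \rho r+D(r\|p_*)\quad(r_0\le r\le p_*),\qquad D(r_0\|p_*)/|\mathcal H|\quad(r<r_0).
\]
Since $E_*(\rho)=\min_r[\rho r+D(r\|p_*)]\le\rho p_*$, all three are at least $E_*(\rho)$ for $\rho\le D(r_0\|p_*)/(p_*|\mathcal H|)$. Thus $E_0=E_*$ for small $\rho$, and $\rho_R\to0$ as $R\uparrow p_*$.

For the last assertion, write $\rho=\rho_R$ and $E_0(\rho)=E_*(\rho)-c$ with $c>0$. Let $\lambda$ attain $E_0(\rho)$, and let $r_s$ attain~\eqref{eq:var}. For every port,
\[
 \sum_h\lambda_hD(r_s\|p_{hs})\le E_*(\rho)-c-\rho r_s .
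\]
For small $a>0$, take $p=p_*$, $\tau=\lfloor an\rfloor$, $\delta=a^2$, and $r'=(n(R-\delta)-N_\tau)/(n-\tau)$. Then $r'=R+O(a)$ lies in $(0,p_*)$, and $D(r'\|R)=O(a^2)$. Insert these bounds and~\eqref{eq:tilt} into~\eqref{eq:two}. The terms in $\widetilde\E N_\tau=\widetilde\E\sum_{t\le\tau}r_{S_t}$ cancel, leaving
\[
 \overline E(R)\le E_*(\rho)-\rho R-ac+O(a^2)=D(R\|p_*)-ac+O(a^2).\qedhere
\]
\end{proof}

\subsection{Two port qualities}

Suppose that every $p_{hs}$ equals $\pg$ or $\pb<\pg$, that every state has a good port, and that no port is good in all states. The pattern of good ports enters only through
\[
 \theta=\min_\lambda\max_s\lambda\{h:p_{hs}=\pg\}\in(0,1).
\]
If the state names the only good port, then $\theta=1/|\mathcal S|$. Write $\qg=1-\pg$ and $\qb=1-\pb$. For $0\le x\le1$, put
\[
 B_x(\rho)=\qg^{\,x}\qb^{\,1-x}+\pg^x\pb^{1-x}2^{-\rho},\qquad
 r_x(\rho)=\frac{\pg^x\pb^{1-x}2^{-\rho}}{B_x(\rho)},
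\]
and $D_x(r)=xD(r\|\pg)+(1-x)D(r\|\pb)$. The difference $B_\theta-B_1$ increases strictly with $\rho$ and is negative at zero. It vanishes at the point $\rho_0>0$ given by
\[
 2^{-\rho_0}=\frac{\qg^{\,\theta}\qb^{\,1-\theta}-\qg}{\pg-\pg^\theta\pb^{1-\theta}} .
\]
Define $R_-=r_\theta(\rho_0)<R_+=r_1(\rho_0)$. Let $\Rcr=r_\theta(1)$ if $\rho_0<1$, and $\Rcr=r_1(1)$ otherwise.

\begin{theorem}[Reliability function]
\label{thm:rel}
Under these assumptions, for $\Rcr\le R<\pg$,
\[
 E(R)=\begin{cases}
 D(R\|\pg),&R\ge R_+,\\
 D(R_+\|\pg)+\rho_0(R_+-R),&R_-\le R\le R_+,\\
 D_\theta(R),&R\le R_-.
 \end{cases}
\]
All three ranges occur if $\rho_0<1$. Otherwise $\Rcr\ge R_+$, and the first line applies throughout.
\end{theorem}

\begin{proof}
If port $s$ is good with $\lambda$-probability $x_s$, then $\psi_s(\lambda,\rho)=B_{x_s}(\rho)$. Some port has $x_s\ge\theta$, and $B_x$ is convex in $x$. Therefore
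\begin{equation}
 E_0(\rho)\ge e(\rho):=-\log\max\{B_\theta(\rho),B_1(\rho)\}.
 \label{eq:e}
\end{equation}
If $R\ge R_+$, then $R=r_1(\rho)$ with $\rho\le\min\{1,\rho_0\}$. Here $e(\rho)=E_*(\rho)$, and Theorem~\ref{thm:general} applies.

Otherwise $\rho_0<1$. For $R<R_-$, choose $\rho\in(\rho_0,1]$ with $r_\theta(\rho)=R$, and put $a=1$. For $R_-\le R\le R_+$, take $\rho=\rho_0$ and choose $a\in[0,1]$ with $aR_-+(1-a)R_+=R$. In both cases put $r=r_\theta(\rho)$ and $r'=R_+$, so that $ar+(1-a)r'=R$. By~\eqref{eq:var},
\[
 \rho r+D_\theta(r)=-\log B_\theta(\rho)\le-\log B_1(\rho)\le\rho r+D(r\|\pg).
\]
Hence $D(r\|\pb)\le D(r\|\pg)$. This inequality persists when $r$ is lowered, because $D(r\|\pg)-D(r\|\pb)$ decreases in $r$. For a law $\lambda$ attaining $\theta$, every port consequently satisfies $D_{x_s}(r)\le D_\theta(r)$, also after lowering $r$.

Apply Proposition~\ref{prop:two} with this $\lambda$, $p=\pg$, and $\tau=\lfloor an\rfloor$, taking all $r_s$ equal to $r-2\delta$ and using $r'-2\delta$ in the second phase. Its hypothesis holds by the law of large numbers. Letting $\delta\to0$ gives
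\[
 \overline E(R)\le aD_\theta(r)+(1-a)D(r'\|\pg)=e(\rho)-\rho R .
\]
By~\eqref{eq:sandwich} and~\eqref{eq:e}, this is also a lower bound on $\underline E(R)$. It equals the stated expression in each range.
\end{proof}

On the straight segment, the converse uses an error event with two parts. For a fraction $a$ of the block all ports behave alike, so the receiver learns nothing. Afterwards even the good port suffers too many erasures.

For the swapped-port channel with $(\pg,\pb)=(0.9,0.4)$, we have $\rho_0\approx1.049$, and learning is free for $9/11\le R<0.9$. With $(\pg,\pb)=(0.64,0.36)$, the thresholds are $\Rcr=1/3$, $R_-=3/7$, and $R_+=4/7$. At $R=1/2$ the best exponent is then $0.0440$, against $0.0589$ for an informed receiver.

\section{Finite-Block Performance of the Swapped-Port Channel}

Here $\theta=1/2$. The \emph{posterior rule} of~\cite{Meng} reads the port that is more likely to be good given the flags, with ties resolved in favor of port~0. Let $N$ be its number of retained symbols. We use the following result of Chen, Lin, and Zhang~\cite[Theorem~3.2, Remarks~1 and~5]{CLZ}: \emph{for every prior on the two states, every horizon, and every nondecreasing function $\varphi$, the posterior rule maximizes $\E\varphi(N_n)$ among flag policies.}

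\subsection{A converse for all causal policies}

\begin{proposition}[Finite-block bounds]
\label{prop:finite}
For all $n$ and $k$,
\[
 \E\max\{0,1-2^{N-k}\}\le P_e^*(n,k)\le\E\min\{1,2^{k-N}\}.
\]
\end{proposition}

\begin{proof}
The upper bound is~\eqref{eq:rc}. For positive state weights $v=(v_0,v_1)$ and real $\mu\ge0$, let $\Psi_t(v,\mu)$ be $v_0+v_1$ times the largest value of $\E\min\{\mu,2^{N_t}\}$ over flag policies, under the prior proportional to $v$. By the cited theorem, one policy attains this maximum for all $\mu$. Hence $\Psi_t(v,\cdot)$ is concave. With $v_h^{sf}=v_hb_{hs}(f)$, conditioning on the first flag gives
\[
 \Psi_t(v,\mu)=\max_s\bigl[\Psi_{t-1}(v^{s0},\mu)+2\Psi_{t-1}(v^{s1},\mu/2)\bigr].
\]

Fix any code, deterministic policy, and decoder. Consider a partial record with $t$ uses remaining and $\mu$ consistent message tuples, and put $v_h=\frac12\prod_{i\le n-t}b_{hs_i}(f_i)$. Let $X$ be the sum, over these tuples $j$, of the probability given $J=j$ of producing the partial record and then decoding $j$. We claim that $X\le\Psi_t(v,\mu)$.

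For $t=0$, the claim holds because at most one tuple is decoded. For $t>0$, let $s$ be the next port. An erasure keeps all $\mu$ tuples, while a retained bit divides them into classes of sizes $\mu_0$ and $\mu_1$. Induction and concavity give
\[
 X\le\Psi_{t-1}(v^{s0},\mu)+\Psi_{t-1}(v^{s1},\mu_0)+\Psi_{t-1}(v^{s1},\mu_1)\le\Psi_t(v,\mu).
\]
For the empty record, the claim reads $2^k(1-P_e)\le\E\min\{2^k,2^N\}$.
\end{proof}

The converse of~\cite{Meng} has a $\operatorname{Bin}(n,\pg)$ variable in place of $N$. The present bound also charges for learning.

\subsection{The order of the optimal error probability}

Write $a_n\asymp b_n$ if the ratio stays between two positive constants for large $n$, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Optimal error probability]
For the swapped-port channel and every fixed $R\in(\Rcr,\pg)$,
\begin{equation}
 P_e^*(n,\lceil nR\rceil)\asymp
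 \begin{cases}2^{-nE(R)},&R_-\le R\le R_+,\\ n^{-1/2}\,2^{-nE(R)},&\text{otherwise}.\end{cases}
 \label{eq:order}
\end{equation}
Moreover, uniformly in $k$,
\begin{equation}
 P_e^*(n,k)=\Phi\Bigl(\frac{k-n\pg}{\sqrt{n\pg\qg}}\Bigr)+O(n^{-1/2}).
 \label{eq:normal}
\end{equation}
Linear codes with the posterior rule attain both estimates. In particular, the largest payload at a fixed error $\varepsilon\in(0,1)$ is $n\pg+\sqrt{n\pg\qg}\,\Phi^{-1}(\varepsilon)+O(1)$ bits.
\end{theorem}

\begin{proof}
We first estimate the law of the flags under the posterior rule. Let $b_{\mathrm g}$ and $b_{\mathrm b}$ be the flag laws at the good and bad ports. Put $\beta=\sqrt{b_{\mathrm g}b_{\mathrm b}}$ and $\xi_t=\log(b_{\mathrm g}(f_t)/b_{\mathrm b}(f_t))$, so that $\xi_t\ge-\xi_*$ with $\xi_*=\log(\qb/\qg)$. The log likelihood ratio $L_t$ of the two states satisfies $|L_t|=\bigl||L_{t-1}|+\xi_t\bigr|$. The quantity $\Lambda_t=\max_{0\le\tau\le t}\sum_{\tau<i\le t}\xi_i$ satisfies $\Lambda_t=\max\{0,\Lambda_{t-1}+\xi_t\}$. Induction gives $\Lambda_t\le|L_t|\le\Lambda_t+\xi_*$. The larger of the two state likelihoods of $f^n$ is $2^{|L_n|/2}\prod_t\beta(f_t)$. Hence, uniformly in $f^n$,
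\begin{equation}
 \Prb(F^n=f^n)\asymp\max_{0\le\tau\le n}\ \prod_{t\le\tau}\beta(f_t)\prod_{t>\tau}b_{\mathrm g}(f_t).
 \label{eq:path}
\end{equation}

Let $k=\lceil nR\rceil$, and take $\rho$ from the proof of Theorem~\ref{thm:rel}, so that $E(R)=e(\rho)-\rho R$. Since $\Rcr<R<\pg$, we have $0<\rho<1$. Under $\tP_\tau$, let the flags be independent, with mean $r_{1/2}(\rho)$ through time $\tau$ and mean $r_1(\rho)$ afterwards. The product in~\eqref{eq:path} equals $\omega_\tau2^{\rho N}\tP_\tau(f^n)$, where $\omega_\tau=B_{1/2}(\rho)^\tau B_1(\rho)^{n-\tau}$.

Apply Proposition~\ref{prop:finite}. In the lower bound keep only $N=k-1$. In the upper bound replace the maximum in~\eqref{eq:path} by a sum, and use $\sum_r2^{\rho r}\min\{1,2^{k-r}\}=O(2^{\rho k})$. For positive constants $c$ and $C$, this gives
\begin{equation}
 c\sum_{f^n:N=k-1}\max_\tau\omega_\tau\tP_\tau(f^n)
 \le2^{-\rho k}P_e^*(n,k)\le C\max_r\sum_\tau\omega_\tau\tP_\tau(N=r).
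 \label{eq:both}
\end{equation}

Suppose that $R\notin[R_-,R_+]$. Then $\omega_\tau$ is a nonconstant geometric sequence with largest term $2^{-ne(\rho)}$, at $\tau=0$ or $\tau=n$. Also $\tP_\tau(N=r)=O(n^{-1/2})$ uniformly, since one of the two binomial summands of $N$ has at least $n/2$ trials. At the maximizing endpoint, $N$ is binomial with mean $nR$, and Stirling's formula gives $\tP_\tau(N=k-1)\asymp n^{-1/2}$. This proves the second case of~\eqref{eq:order}.

Suppose that $R\in[R_-,R_+]$. Then $\rho=\rho_0$, every $\omega_\tau$ equals $2^{-ne(\rho)}$, and the two flag means are $R_-$ and $R_+$. Put $\Delta=R_+-R_-$ and $\sigma_n(r)=\sum_{\tau=0}^n\tP_\tau(N=r)$. Changing the mean of one flag at a time yields
\[
 \Delta\sum_{\tau=1}^n\tP_\tau(N-F_\tau=r)=\tP_n(N\le r)-\tP_0(N\le r).
\]
For $\tau\ge1$, the probability $\tP_\tau(N=r)$ is the average of $\tP_\tau(N-F_\tau=r)$ and $\tP_\tau(N-F_\tau=r-1)$ with weights $1-R_-$ and $R_-$. Thus $\sigma_n(r)\le1+1/\Delta$ for all $n$ and $r$, which gives the upper estimate. By the central limit theorem, the right side of the last display is at least $1/2-o(1)$ at $r=k-1$. So $\sigma_n(k-1)$ is bounded away from zero.

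It remains to pass from the sum over $\tau$ to the maximum. With all sums over $f^n$ restricted to $N=k-1$, the Cauchy--Schwarz inequality gives
\[
 \sigma_n(k-1)^2\le\Bigl(\sum_{f^n}\max_\tau\tP_\tau(f^n)\Bigr)
 \sum_{\tau,\tau'}\sum_{f^n}\sqrt{\tP_\tau(f^n)\tP_{\tau'}(f^n)} .
\]
Let $\kappa=\sqrt{R_-R_+}+\sqrt{(1-R_-)(1-R_+)}<1$. For $\tau'=\tau+d$, the $d$ middle flags carry total weight $\kappa^d$. Fix their values, with $x$ ones among them. Summing over $\tau$ and the other flags then gives $\sigma_{n-d}(k-1-x)\le1+1/\Delta$. The second factor is therefore at most $2(1+1/\Delta)/(1-\kappa)$. The first factor is bounded away from zero, and~\eqref{eq:both} completes the proof of~\eqref{eq:order}.

For~\eqref{eq:normal}, let $\Prb^{(t)}$ follow the posterior rule through time $t$ and use the good port afterwards. By~\cite[Theorem~6]{Meng}, $\Prb(S_t\ne H)\le\gamma^{t-1}/2$, where $\gamma=\beta(0)+\beta(1)<1$. The count after time $t$ is an independent binomial variable, so
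\begin{align*}
 \Prb^{(t)}(N\le r)-\Prb^{(t-1)}(N\le r)
 &=(\pg-\pb)\,\Prb^{(t)}(S_t\ne H,\ N-F_t=r)\\
 &=O\bigl(\gamma^{t-1}(n-t+1)^{-1/2}\bigr).
\end{align*}
Sum over $t$ and apply the Berry--Esseen theorem under $\Prb^{(0)}$. The distribution function of $N$ is within $O(n^{-1/2})$ of the normal approximation, and so every atom of $N$ is $O(n^{-1/2})$. Both bounds in Proposition~\ref{prop:finite} are then $\Prb(N<k)+O(n^{-1/2})$. This proves~\eqref{eq:normal}, and inverting it gives the payload.
\end{proof}

The payload agrees, up to a bounded term, with that of a known erasure channel~\cite{PPV}. The prefactor $n^{-1/2}$ is also the classical one~\cite{Elias}, except on the straight segment, where the time at which learning begins can vary.

\section{Conclusion}

For finite kernels, a receiver that switches $o(n)$ times can do no better in rate than to identify the state and follow a schedule. Under symmetry or dominance the same is true of every causal receiver, and this includes the swapped-port channel. For other kernels, fast switching can raise capacity even when there is no state to learn. With erasure ports, learning has no cost in exponent near capacity. With two port qualities, its cost is determined at every rate above the critical rate.

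Three questions remain. For general kernels under unrestricted switching we have only the bounds $\cC_\varepsilon\subseteq\Rop(\varepsilon)\subseteq\cC_\varepsilon^+$. For general retention matrices we have not shown that the lower bound in~\eqref{eq:sandwich} is tight away from capacity. Below $\Rcr$ we have not determined the reliability function, which is open at low rates even for a known binary erasure channel.

\end{document}
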